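# Representation insensitivity with few priors: a Johnson-type theorem under infinite exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study representation insensitive systems of predictive lower previsions for an infinite sequence of observations. We assume that they are lower envelopes of precise rules that stay exchangeable after every sample, and that every observed event has positive lower probability. If, for a single $k$, fewer than $2^{k-2}-1$ rules suffice on $k$ categories, then on every category set the system agrees with a finite lower envelope of Dirichlet rules, whose pseudo-counts may be negative. The agreement is exact outside a thin set of samples, and holds up to $o(1/n)$ whenever the frequencies in $n$ observations tend to positive limits. The threshold is sharp up to a factor $4+o(1)$. At least $k$ rules are always needed, and among the regularly exchangeable systems of this kind only those of the Imprecise Dirichlet-Multinomial Model (IDMM) need exactly $k$ for every $k$. Finally, an additive lower probability function forces the IDMM or its Haldane limit, without specificity, if finitely many rules suffice on some set of two or more categories, or if representation insensitivity extends to general prediction.

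*Key words:* Predictive inference, lower prevision, exchangeability, representation insensitivity, Imprecise Dirichlet-Multinomial Model, Johnson's sufficientness postulate.
*MSC:* 60G25, 60G09, 62M20

## 1 Introduction

Suppose a subject sorts an unending sequence of observations into finitely many categories, and wants to predict the next one. She regards the observations as exchangeable and knows nothing else about them. Her categories are a matter of convention, so she does not want her predictions to change when they are renamed, pooled or split.

No single prior meets these demands, but a set of priors can. The standard example is the Imprecise Dirichlet-Multinomial Model, or IDMM [1,2]. Why should the priors be of Dirichlet type? For a single prior there is a classical answer, due to Johnson [3] (see Zabell [4]). With three or more categories, if the positive probability of each category depends only on its own count and the sample size, then the predictions either have the Dirichlet form or ignore the data.

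De Cooman, Miranda and Quaeghebeur [5] formalized our subject's demand as *representation insensitivity*. They noticed its resemblance to Johnson's postulate and asked how far it singles out the IDMM. They characterized the IDMM among the mixing systems, whose predictions are linear in the counts by definition. De Cooman, De Bock and Diniz [6] extended the framework to predictions about several observations. They characterized the IDMM's immediate predictions by adding specificity, least commitment and a concavity condition on lower probabilities. In both results, the shape of the dependence on the counts is constrained by assumption. Other work constructs particular alternatives to the IDMM [7,8].

Johnson's argument does not apply directly to a set of priors. The prior that attains a lower prevision can change with the gamble and the sample, and none of the priors need satisfy his postulate. We get round this by counting priors. An analytic argument shows that each way of pooling categories must be served by one fixed prior for all large samples. If there are too few priors, one of them serves two poolings, and Johnson's postulate follows.

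Section 2 fixes the assumptions. Section 3 contains the main result: under these assumptions, a system has the Dirichlet form outside a thin set of samples, or it needs exponentially many priors. Section 4 characterizes the IDMM as the regularly exchangeable system with the fewest priors. Section 5 treats general prediction and mixing systems, and addresses questions (iii), (v) and (vi) of [5]. The Conclusions say what remains open. All proofs are in the Appendix.

## 2 Predictive systems and their rules

### 2.1 Predictive systems

Category sets $\mathscr X,\mathscr Y$ are finite and non-empty, and $\Sigma_{\mathscr X}$ is the simplex of mass functions on $\mathscr X$. For $v\in\mathbb R^{\mathscr X}$ we put $|v|:=\sum_z v_z$, signs included, and $v\cdot f:=\sum_z v_zf(z)$. The unit vectors are $e_z$, and $\mathbf 1,\mathbf 2$ are constant vectors. A sample is summarized by its count vector $m\in\mathbb N_0^{\mathscr X}$, of size $n:=|m|$. "For all large $m$" means "whenever all entries of $m$ exceed some constant". A map $\rho\colon\mathscr X\to\mathscr Y$ acts on vectors by $(\rho v)_y:=\sum_{\rho(z)=y}v_z$.

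A *predictive system* assigns to each $\mathscr X$ and $m$ a coherent lower prevision $\underline P_{\mathscr X}(\cdot|m)$ for the next observation. Equivalently, it assigns a non-empty closed convex set $\mathscr C_{\mathscr X}(m)\subseteq\Sigma_{\mathscr X}$, with $\underline P_{\mathscr X}(f|m)=\min\{p\cdot f: p\in\mathscr C_{\mathscr X}(m)\}$. The system is *representation insensitive* if, for every onto map $\rho\colon\mathscr X\to\mathscr Y$,
$$\underline P_{\mathscr X}(f\circ\rho|m)=\underline P_{\mathscr Y}(f|\rho m),\quad\text{or equivalently}\quad\rho\,\mathscr C_{\mathscr X}(m)=\mathscr C_{\mathscr Y}(\rho m).\tag{1}$$

The lower probability of a non-trivial event seen $j$ times in $n$ trials is then a number $\varphi(n,j)$. It is non-decreasing in $j$, and $\varphi(n,0)=0$ [5, Proposition 3]. Moreover $\mathscr C_{\mathscr X}(0)=\Sigma_{\mathscr X}$ [5, Section 4]. Following [6], we call the system *connected* if $\varphi(n,1)>0$ for all $n\ge1$.

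The IDMM system with hyper-parameter $s>0$ is
$$\underline P_{\mathscr X}(f|m)=\frac{m\cdot f+s\min f}{n+s}.\tag{2}$$
Taking $s=0$ for $n\ge1$ gives the Haldane system.

### 2.2 Exchangeability and the number of rules

**Definition 1 (Rule)** *A* rule *on $\mathscr X$ assigns a mass function $P(\cdot|m)$ to each count vector $m$, in such a way that for all $a,b\in\mathscr X$*
$$P(a|m)P(b|m+e_a)=P(b|m)P(a|m+e_b).\tag{3}$$
*It is* positive *if all $P(a|m)>0$.*

This is the usual predictive condition for exchangeability [9], imposed after every sample. Started from $m$, a rule generates an infinite exchangeable sequence, whose de Finetti measure on $\Sigma_{\mathscr X}$ we denote by $\mu^P_m$. Every prior that makes all samples possible gives a positive rule, and point-wise limits of rules are rules.

**Definition 2 (Admissibility)** *A predictive system is* exchangeable *if for each $\mathscr X$ there is a set of rules of which $\underline P_{\mathscr X}(\cdot|m)$ is the lower envelope for all $m$. It is* regularly exchangeable *if these rules can be taken positive. It is* admissible *if it is exchangeable, representation insensitive and connected.*

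Regular exchangeability is the infinite-horizon form of [5, Definition 5]. Our exchangeability is weaker than that. It is stronger than [5, Definition 4], which leaves predictions after null samples unconstrained.

A rule is *compatible* with a system if $P(\cdot|m)\in\mathscr C_{\mathscr X}(m)$ for all $m$. The compatible rules form a compact set. In an exchangeable system, each $\underline P_{\mathscr X}(f|m)$ is therefore attained by one of them.

**Definition 3 (Number of rules)** *$R(k)$ is the least number of rules on a set $\mathscr X$ of $k$ categories whose lower envelope is $\underline P_{\mathscr X}(\cdot|m)$ for all $m$. It is infinite if no finite set will do.*

Since $\mathscr C_{\mathscr X}(0)$ has $k$ vertices, $R(k)\ge k$. The IDMM attains this bound, with the rules $(m+se_z)/(n+s)$, $z\in\mathscr X$.

### 2.3 Thin sets of samples

Let $H_c:=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>c\}$.

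**Definition 4 (Thin set)** *A set $E\subseteq\mathbb N_0^{\mathscr X}$ is* thin *if, for some $c\ge1$, some bounded holomorphic function $F\not\equiv0$ on $H_c^{\mathscr X}$ vanishes on $E\cap H_c^{\mathscr X}$.*

Such sets arise in the multivariate Müntz problem [10,11]. We need only the following properties.

**Proposition 1**

1. *Finite unions of thin sets are thin, and so is $\{m:\min_z m_z\le c\}$ for each $c$.*
2. *If $E$ is thin, there is an $m^0$ such that for every non-zero $v\in\mathbb N_0^{\mathscr X}$, the sum of $1/t$ over the integers $t\ge1$ with $m^0+tv\in E$ is finite. Hence every $x\in\Sigma_{\mathscr X}$ is a limit of frequencies $m/n$ with $m\notin E$ and $\min_z m_z\to\infty$.*
3. *For an onto map $\rho$, a set $E$ is thin if and only if $\{m:\rho m\in E\}$ is thin.*

## 3 Which systems can be built from few rules?

### 3.1 Dirichlet envelopes

For $\alpha\in\mathbb R^{\mathscr X}$, the Dirichlet prediction with pseudo-counts $\alpha$ is
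$$p_\alpha(m):=\frac{m+\alpha}{n+|\alpha|}.$$
For a finite non-empty set $S\subset[0,\infty)\times[0,1)$, put $\underline T_S(f|0):=\min f$ and, for $n\ge1$,
$$\underline T_S(f|m):=\min_{(s,d)\in S}\frac{m\cdot f+s\min f-d\max\{f(z):m_z>0\}}{n+s-d}.\tag{4}$$
When $m\ge\mathbf 1$, this is the lower envelope of the $p_\alpha(m)$ with $\alpha=se_a-de_b$, $(s,d)\in S$ and $a\ne b$. The IDMM is the case $S=\{(s,0)\}$.

**Proposition 2** *Each $\underline T_S$ is an admissible system, with $R(k)\le k(k-1)\operatorname{card}S$ for $k\ge2$.*

### 3.2 The dichotomy

Our main theorem is a converse, under a much weaker bound on the number of rules.

**Theorem 3** *Consider an admissible system with $R(k)<2^{k-2}-1$ for some $k$. Then there is a finite non-empty set $S\subset[0,\infty)\times[0,1)$ such that the following hold for every category set $\mathscr X$.*

1. *$\underline P_{\mathscr X}(\cdot|m)=\underline T_S(\cdot|m)$ for all $m$ outside a thin set.*
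2. *For every gamble $f$, $\underline P_{\mathscr X}(f|m)=\underline T_S(f|m)+o(1/n)$ along every sequence of samples for which $n\to\infty$ and $m/n$ tends to a limit with positive entries.*
3. *If $s^*$ and $d^*$ are the largest values of $s$ and $d$ that occur in $S$, then for all $1\le j\le n$,*
$$\frac{j-d^*}{n+s^*-d^*}\le\varphi(n,j)\le\frac jn.$$

Nothing is assumed about the form of the priors, which need not have densities or full support. A bound for one value of $k$ determines the form of the predictions for all category sets.

The exponential threshold cannot be raised by much. Let
$$E(f|m):=\min_{c\in[1,2]^{\mathscr X}}\frac{\sum_z c_zm_zf(z)}{\sum_z c_zm_z},$$
and consider the system that is vacuous for $n=0$ and otherwise given by
$$\underline P_{\mathscr X}(f|m):=\min\Big\{\frac{m\cdot f+\frac14\min f}{n+\frac14},\ \frac{m\cdot f+E(f|m)}{n+1}\Big\}.\tag{5}$$

**Proposition 4** *The system (5) is admissible and regularly exchangeable, and has $R(k)\le2^k+k$. Statements 1 and 2 of Theorem 3 fail for it, whatever $S$ is.*

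## 4 How unique is the IDMM?

We now turn to the systems with the fewest rules. Here no thin set is needed.

**Theorem 5** *Consider an admissible and regularly exchangeable system.*

1. *If $R(k)<2k$ for some $k\ge6$, then there is an $s>0$ such that Eq. (2) holds for every sample and every gamble that attains its minimum in an observed category.*
2. *The following are equivalent: $R(k)=k$ for some $k\ge5$; $R(k)=k$ for all $k$; the system is an IDMM system with $s>0$.*

It was shown in [5] that a representation insensitive system cannot be precise. If we measure distance from precision by the number of rules, then within this class the IDMM systems are exactly those that come closest.

## 5 General prediction and mixing systems

### 5.1 General prediction

**Definition 5 (Inference system)** *An* inference system *assigns to each $\mathscr X$ a non-empty set $\mathscr R_{\mathscr X}$ of rules. Let $\mathscr M_{\mathscr X}(m)$ be the weakly closed convex hull of $\{\mu^P_m:P\in\mathscr R_{\mathscr X}\}$. The inference system is* representation insensitive *if, for every onto map $\rho$ and every $m$, the images under $\rho$ of the measures in $\mathscr M_{\mathscr X}(m)$ make up $\mathscr M_{\mathscr Y}(\rho m)$.*

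This is Eq. (1) for gambles on any finite number of future observations. We call the inference system connected if its immediate predictions are.

The inference systems of [6] are cones of polynomials. Each such cone is an intersection of maximal cones [12, Corollary 4], and each maximal cone determines a rule. Their predictive lower previsions are therefore covered by Definition 5.

With few rules, the posteriors themselves must now be Dirichlet.

**Theorem 6** *Consider a connected representation insensitive inference system in which every $\mathscr R_{\mathscr X}$ is finite, and suppose that $\inf_{\mathscr X}2^{-\operatorname{card}\mathscr X}\operatorname{card}\mathscr R_{\mathscr X}=0$. Then for each $\mathscr Y$ there is a finite set $A\subset\mathbb R^{\mathscr Y}$ such that, for all $m\ge\mathbf 2$, $\mathscr M_{\mathscr Y}(m)$ is the convex hull of the Dirichlet distributions with parameters $m+\alpha$, $\alpha\in A$.*

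### 5.2 Mixing systems

Call $\varphi$ *additive* if $\varphi(n,j)=j\varphi(n,1)$ for $1\le j\le n$. All mixing systems of [5] have this property. Since $\varphi(n,\cdot)$ is always super-additive, it is equivalent to concavity in $j$. For a connected system it means that $\varphi(n,j)=j/(n+s_n)$ with $s_n\ge0$. Question (iii) of [5] asks whether $s_n$ can vary with $n$.

**Theorem 7** *Consider an admissible system with additive $\varphi$. Suppose that either*

*(a) $R(k)<\infty$ for some $k\ge2$; or*

*(b) the system consists of the immediate predictions of a representation insensitive inference system.*

*Then it is an IDMM system or the Haldane system.*

In case (b) the number of rules is unrestricted. Neither specificity nor least commitment is needed, in contrast with the characterization in [6].

## 6 Conclusions

For admissible systems, the Dirichlet form can be avoided on more than a thin set of samples only by using exponentially many rules. Several questions remain. (i) Can the thin set in Theorem 3 contain samples with arbitrarily large counts in every category? (ii) What is the best constant in the threshold? (iii) What happens without connectedness? (iv) Can $s_n$ vary in an admissible mixing system that satisfies neither condition of Theorem 7? We have not settled this last case of question (iii) of [5], and we have not treated finite horizons.

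## Appendix: Proofs of main results

**Proof of Proposition 1** For statement 1, multiply the functions concerned, and take $F=1$ for the last set.

By Blaschke's condition, the positive integer zeros $t$ of a non-zero bounded holomorphic function on a right half-plane satisfy $\sum1/t<\infty$. Applying this one variable at a time shows that a function $F$ as in Definition 4 is non-zero at some lattice point $m^0\in H_c^{\mathscr X}$. Applying it to $t\mapsto F(m^0+tv)$ gives statement 2.

For statement 3, if $F$ shows that $E$ is thin, then $F\circ\rho$ does so for its pre-image. Conversely, let $F$ show that the pre-image is thin, with $F(m^0)\ne0$. Choose $\iota\colon\mathscr Y\to\mathscr X$ with $\rho\circ\iota=\mathrm{id}$. Then $\zeta\mapsto F(m^0+\iota(\zeta-\rho m^0))$ shows that $E$ is thin. □

We use four facts about admissible systems. Category sets with one element are trivial, and we ignore them.

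**(A1) Martingales.** Summing Eq. (3) over $a$ gives $\sum_aP(a|m)P(\cdot|m+e_a)=P(\cdot|m)$. So for every real $s$, the vector $V(m):=(n+s)P(\cdot|m)-m$ satisfies $V(m)=\sum_aP(a|m)V(m+e_a)$.

**(A2) Averaging.** For $m\ge\mathbf 1$, let $f^m\in\mathbb R^n$ list each value $f(z)$ exactly $m_z$ times. By Eq. (1), $\underline P_{\mathscr X}(f|m)=\underline P_{\{1,\dots,n\}}(f^m|\mathbf 1)$, which is symmetric and concave in $f^m$. It therefore does not decrease when $f^m$ is replaced by a vector that it majorizes, since such a vector is a convex combination of permutations of $f^m$ [13]. In particular, it does not decrease when $f$ is replaced, on some set of categories, by its $m$-weighted mean there.

**(A3) Monotonicity.** Let $\Delta_n(j):=j-n\varphi(n,j)$. Take $n$ categories observed once each and one unobserved category. If $B$ consists of $j+1\ge2$ observed categories, then $jI_B=\sum_{z\in B}I_{B\setminus\{z\}}$. Apply super-additivity of lower previsions and sub-additivity of upper previsions. We find that $\Delta_n(j)/j$ is non-increasing for $1\le j\le n$, and that $\Delta_n(j)/(n-j)$ is non-decreasing for $1\le j<n$. Since $\Delta_n(n)\ge0$, all $\Delta_n(j)\ge0$.

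**(A4) Analyticity.** Let $P$ be compatible. By connectedness, $P(z|m)\ge\varphi(n,1)>0$ for $m\ge\mathbf 1$. So $\mu^P_m$ is proportional to $\theta^{m-\mathbf 1}\mu^P_{\mathbf 1}$, where $\theta^v:=\prod_z\theta_z^{v_z}$. Let $M_P(\zeta)$ be the integral of $\theta^{\zeta-\mathbf 1}$ with respect to $\mu^P_{\mathbf 1}$ over the open simplex. It is holomorphic and bounded by 1 on $H_1^{\mathscr X}$, it is positive at real points, and
$$P(z|m)=M_P(m+e_z)/M_P(m)\quad\text{for }m\ge\mathbf 2.$$

Call a function of $m$ *tame* if for all large $m$ it equals $F(m)/G(m)$, with $G(m)\ne0$, where $F$ and $G$ are bounded and holomorphic on some $H_c^{\mathscr X}$. Then $P(z|\cdot)$ is tame, and so is $m_z=1/(1/m_z)$. Sums, products and compositions with pooling maps preserve tameness. By Definition 4, *two tame functions that agree on a non-thin set agree for all large $m$.*

We say that a rule $P$ *lifts* a vector function $Q$ along $\rho$ if $\rho P(\cdot|m)=Q(\rho m)$ for all large $m$.

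**Lemma 8** *Let $P_1,\dots,P_R$ be compatible rules on $\mathscr X$, let $\rho\colon\mathscr X\to\mathscr Y$ be onto, and let $Q$ have tame components. Suppose that for each $m$ in a non-thin set, $Q(\rho m)=\rho P_i(\cdot|m)$ for some $i$. Then some $P_i$ lifts $Q$ along $\rho$. The hypothesis holds if $\underline P_{\mathscr X}$ is the lower envelope of the $P_i$, and $Q(m')$ is a vertex of $\mathscr C_{\mathscr Y}(m')$ for a non-thin set of $m'$.*

**Proof** By Proposition 1.1, a single $i$ works on a non-thin set, so (A4) applies. For the last claim, $\mathscr C_{\mathscr Y}(\rho m)$ is the convex hull of the $\rho P_i(\cdot|m)$, so each of its vertices is one of these points. Now use Proposition 1.3. □

**Lemma 9** *Let $\mathscr X$ have $k$ elements and $\mathscr Y$ have $r\ge3$. Let $P_1,\dots,P_R$ be compatible rules on $\mathscr X$, with $R<2^{k-r+1}-1$. Suppose that along every onto map $\mathscr X\to\mathscr Y$, some $P_i$ lifts $Q$. Then on all large count vectors, either $Q$ is constant, or $Q=p_\alpha$ for some $\alpha$ whose entries exceed $-1$.*

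**Proof** Fix distinct $a,b,c\in\mathscr Y$. Write $\mathscr X$ as the disjoint union of $\mathscr Y\setminus\{a,b\}$ and a set $T$ of $k-r+2$ elements, and fix $t_0\in T$. There are $2^{k-r+1}-1$ onto maps that fix $\mathscr Y\setminus\{a,b\}$, send $T$ into $\{a,b\}$, and send $t_0$ to $a$. One rule $P$ therefore lifts $Q$ along two of them, $\rho$ and $\rho'$. We may assume that $\rho(t)=a$ and $\rho'(t)=b$ for some $t\in T$. For large $m$,
$$Q_c(\rho m)=P(c|m)=Q_c(\rho'm).$$
Moving one count from $t_0$ to $t$ leaves $\rho m$ unchanged, but moves one count from $a$ to $b$ in $\rho'm$. So $Q_c$ is invariant under that move. As $a,b,c$ were arbitrary, we obtain Johnson's postulate:
$$Q_c(m)=g_c(m_c,n)\quad\text{whenever all entries of }m\text{ are at least some }j_0.$$

We continue with Johnson's argument [3,4]. Since the $g_c$ sum to one,
$$g_a(i+1,n)-g_a(i,n)=g_b(j+1,n)-g_b(j,n)$$
whenever $a\neq b$, $i,j\ge j_0$ and $i+j+1+(r-2)j_0\le n$. Here a third category absorbs the remaining counts. Taking $j=j_0$ shows that, for each large $n$, the $g_c(\cdot,n)$ are affine with a common slope.

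Increasing $j_0$ if necessary, $Q$ inherits positivity and Eq. (3) from any of its lifts. Hence
$$\frac{g_a(m_a,n+1)}{g_a(m_a,n)}=\frac{g_b(m_b,n+1)}{g_b(m_b,n)}.$$
Taking $m_b=j_0$ shows that this ratio depends only on $n$. So $Q_c(m)$ is proportional to $A_c+Bm_c$, with coefficients independent of $n$. If $B=0$, then $Q$ is constant. Otherwise $Q=p_\alpha$ with $\alpha_c=A_c/B$.

In the second case, take a lift $P$ along a map with $\rho^{-1}(c)=\{z\}$. Then
$$\Big(\sum_y\zeta_y+|\alpha|\Big)M_P(\zeta+e_z)=(\zeta_z+\alpha_c)M_P(\zeta)$$
at all large lattice points. Both sides are bounded after division by $\prod_y\zeta_y$, so the identity holds throughout $H_1^{\mathscr X}$. Let $\zeta_z\downarrow1$, with the other coordinates real, large and fixed. The left side has a positive limit, so $1+\alpha_c>0$. □

**Proof of Proposition 2** Representation insensitivity and connectedness follow at once from Eq. (4). For $(s,d)\in S$ and $a\ne b$, let $P(\cdot|m)$ be proportional to $m+se_a-de_b$ if $m_b>0$, and to $m+se_a$ otherwise, with $P(\cdot|0)=e_a$. Substitution verifies Eq. (3).

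If $m_b>0$, then clearly $P(f|m)\ge\underline T_S(f|m)$. If $m_b=0$ and $n\ge1$, then $P(f|m)$ is at least the value in Eq. (2), and removing weight $d$ from the largest observed value cannot increase that mean. So the inequality holds again.

Equality is attained by letting $a$ minimize $f$ and $b$ maximize it over the observed categories. If this forces $a=b$, then any $b\ne a$ gives the required value $\min f$. □

**Proof of Theorem 3** *Step 1: three categories.* Let $P_1,\dots,P_R$ generate the predictions on $k$ categories, with $R<2^{k-2}-1$. Fix a map $\rho_0$ from these categories onto $\mathscr Y=\{1,2,3\}$, and a representative in each fibre. For large $m\in\mathbb N_0^{\mathscr Y}$, let $\tilde m$ be the vector with $\rho_0\tilde m=m$ whose entries off the representatives equal 2. The functions $Q_i(m):=\rho_0P_i(\cdot|\tilde m)$ have tame components, and their convex hull is $\mathscr C_{\mathscr Y}(m)$.

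Call $Q_i$ *active* if it is a vertex of $\mathscr C_{\mathscr Y}(m)$ for a non-thin set of $m$. Outside a thin set, every vertex is the value of an active function. By Lemmas 8 and 9, each active function is, for large $m$, constant or of the form $p_\alpha$.

Suppose an active function has the constant value $p$. Choose a large $m$ and a gamble $f$ with $\underline P_{\mathscr Y}(f|m)=p\cdot f$ and $f(a)<f(b)$ for some $a,b$. Make one observation of $a$ into a category of its own, and raise the value of $f$ there to $f(b)$. Eq. (1) and super-additivity give
$$\underline P_{\mathscr Y}(f|m-e_a+e_b)\ge p\cdot f+[f(b)-f(a)]\varphi(n,1)>p\cdot f.$$
This contradicts $p\in\mathscr C_{\mathscr Y}(m-e_a+e_b)$.

So there is a finite set $A\subset(-1,\infty)^3$ such that the $p_\alpha(m)$, $\alpha\in A$, belong to $\mathscr C_{\mathscr Y}(m)$ for all large $m$, and have it as their convex hull outside a thin set. By Eq. (1), we may take $A$ closed under permutations of the coordinates.

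*Step 2: only the extreme values of a gamble matter.* Let $\Psi(g):=\max_{\alpha\in A}(-\alpha\cdot g)$. This function is symmetric, convex and continuous. We have
$$m\cdot g-n\,p_\alpha(m)\cdot g=\frac{|\alpha|\,m\cdot g-n\,\alpha\cdot g}{n+|\alpha|}.\tag{6}$$
Hence $m\cdot g-n\underline P_{\mathscr Y}(g|m)\to\Psi(g)$ along non-exceptional samples with $n\to\infty$ and $m\cdot g=o(n)$.

Let $g=(u,w,v)$ with $u<0<v$ and $w$ arbitrary. Choose a positive mass function $x$ with $x\cdot g=0$, and let $m/n\to x$ outside the thin set. Averaging over the first two categories, (A2) and Eq. (6) give
$$\Psi(u,w,v)\ge\Psi(u',u',v),\qquad u':=\frac{x_1u+x_2w}{x_1+x_2}.$$
We can take $x_2$ arbitrarily small, so $\Psi(u,w,v)\ge\Psi(u,u,v)$. Likewise $\Psi(u,w,v)\ge\Psi(u,v,v)$.

Together with convexity, these inequalities show that $\Psi(u,w,v)$ has a constant value $\psi(u,v)$ for $u\le w\le v$. Applied to $w<u$ and to $w>v$, they show that $\psi$ is non-increasing in $u$ and non-decreasing in $v$.

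Now $\psi(u,v)$ is the maximum of $-su+dv$ over the pairs $(s,d)=(\alpha_1+\alpha_2,-\alpha_3)$, $\alpha\in A$. Let $S$ consist of those pairs that are the only maximizer for some $u<0<v$. By continuity, they suffice to give $\psi$. Monotonicity gives $s,d\ge0$, and $\alpha_3>-1$ gives $d<1$. So for every $g$ that takes both signs,
$$\Psi(g)=\max_{(s,d)\in S}(-s\min g+d\max g).$$

Let $m$ be large, $f$ non-constant, and $t:=\min_{\alpha\in A}p_\alpha(m)\cdot f$. Then $f-t$ takes both signs and $m\cdot(f-t)=\Psi(f-t)$. By the last display, this says that $t=\underline T_S(f|m)$. Thus $\underline P_{\mathscr Y}\le\underline T_S$ for all large $m$, with equality outside a thin set.

*Step 3: other category sets.* The same conclusion for two categories follows by pooling and Proposition 1.3. Let $\mathscr X$ have more than three categories, and let $m$ be large.

Given a non-constant $f$, keep one minimizing and one maximizing category, and replace $f$ on the others by its $m$-weighted mean. The resulting gamble $f'$ factors through three categories. By (A2),
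$$\underline P_{\mathscr X}(f|m)\le\underline P_{\mathscr X}(f'|m)\le\underline T_S(f'|m)=\underline T_S(f|m).\tag{7}$$

For $m$ outside a thin set, none of its poolings into three categories is exceptional. The gamble $f$ lies in the polytope
$$\{h\in[\min f,\max f]^{\mathscr X}:m\cdot h=m\cdot f\}.$$
Each vertex $h$ of this polytope takes at most three values, so $\underline P_{\mathscr X}(h|m)=\underline T_S(h|m)\ge\underline T_S(f|m)$. Concavity now gives the reverse of (7), and statement 1 follows.

*Step 4: statement 2.* Fix a non-constant $f$ and a positive mass function $x$. Put $D(m):=m\cdot f-n\underline P_{\mathscr X}(f|m)$ and
$$\Gamma(y):=\max_{(s,d)\in S}\,[s(y\cdot f-\min f)+d(\max f-y\cdot f)].$$
By Eqs. (6) and (7), $D(m)\ge\Gamma(m/n)-O(1/n)$ for large $m$. Outside a thin set, $D(m)=\Gamma(m/n)+O(1/n)$. It remains to prove that $\limsup D(m)\le\Gamma(x)$ when $m/n\to x$. We use two comparisons.

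First, apply (A1) with $s=0$ to a rule that attains $\underline P_{\mathscr X}(f|m)$. This gives $D(m)\le\max_aD(m+e_a)$, and therefore
$$D(m)\le\max\{D(m''):m''\ge m,\ |m''|=n'\}\quad\text{for all }n'\ge n.\tag{8}$$

Second, let $q_y$ be the quantile function of $f$ under a positive mass function $y$, and put $\Lambda_y(t):=\int_0^t[y\cdot f-q_y(t')]\,dt'$. This is positive for $0<t<1$. It equals $t(y\cdot f-\min f)$ near 0 and $(1-t)(\max f-y\cdot f)$ near 1. So $\Lambda_y(t)/[t(1-t)]$ extends to a positive continuous function of $y$ and $t\in[0,1]$. Given $\lambda>1$, there is thus an open neighborhood $U$ of $x$ with $\Lambda_y\le\lambda\Lambda_{y'}$ for all $y,y'\in U$.

If $m'$ and $m''$ have the same size and frequencies in $U$, this says that the centered vector $f^{m''}$ is majorized by $\lambda$ times the centered vector $f^{m'}$. By (A2),
$$D(m'')\le\lambda D(m').\tag{9}$$

Choose an integer vector $v$ with $v/|v|\in U$. By Proposition 1.2, for each large $n$ there is a non-exceptional $m'=m^0+tv$ with $n\le|m'|\le n+o(n)$. Eqs. (8) and (9) give $\limsup D(m)\le\lambda\Gamma(v/|v|)$. Let $v/|v|\to x$ and then $\lambda\downarrow1$.

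*Step 5: statement 3.* The upper bound is in (A3). By statement 2,
$$\Delta_n(j)\le s^*j/n+d^*(1-j/n)+o(1),$$
uniformly for $\epsilon\le j/n\le1-\epsilon$. By (A3), this extends to all $0\le j\le n$ with an extra error $O(\epsilon)$. It therefore holds uniformly in $j$.

Let $q(j,l)$ be the probability of the first category under a compatible rule on two categories, with $n=j+l$. As $q(j,l)\ge\varphi(n,j)$, the quantity $(n+s^*-d^*)q(j,l)-j+d^*$ is at least $-o(1)$, uniformly in $j$. By (A1), each of its values is an average of its values at any later sample size. So it is non-negative everywhere. Taking the minimum over the rules completes the proof. □

**Proof of Proposition 4** The functional $E$ is representation insensitive, because averages of weights in $[1,2]$ lie in $[1,2]$. Also $\varphi(n,1)\ge1/(n+1)$. For $\alpha\ge0$ and $a:=m+\alpha$, put
$$P_{c,\alpha}(z|m):=\frac{a_z}{|a|+1}\Big(1+\frac{c_z}{c\cdot a}\Big),$$
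with an arbitrary mass function when $a=0$. Substitution verifies Eq. (3). The minimum defining $E$ is attained at some $c\in\{1,2\}^{\mathscr X}$. So these $2^k$ rules $P_{c,0}$, together with the $k$ IDMM rules, generate the system.

For regularity, let $0<\lambda<1$, $c\in\{1,1+\lambda\}^{\mathscr X}$ and $\kappa:=2\lambda/(1+\lambda)$. Let $\alpha$ have positive entries with sum $\delta\le(1-\kappa)/12$. We show that the positive rule $P_{c,\alpha}$ is compatible. It suffices to consider $n\ge1$ and gambles with $m\cdot f=0$ and $\min f=-1$.

Put $e:=-E(f|m)\ge0$, $B:=\{z:c_z>1\}$ and $m_B:=\sum_{z\in B}m_z$. The definition of $E$ gives $\sum_{z\in B}m_zf(z)\ge-e(n+m_B)$. Hence
$$\frac{\sum_zc_zm_zf(z)}{c\cdot m}\ge-e\,\frac{\lambda(n+m_B)}{n+\lambda m_B}\ge-\kappa e.$$
Since $\alpha\cdot f\ge-\delta$, $\sum_zc_z\alpha_zf(z)\ge-2\delta$ and $c\cdot a\ge c\cdot m\ge1$,
$$P_{c,\alpha}(f|m)\ge-\frac{\kappa e+3\delta}{n+1}\ge-\frac{\max\{e,1/4\}}{n+1}\ge\underline P_{\mathscr X}(f|m).$$
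As $\lambda\uparrow1$, these rules approach the $P_{c,0}$ above for $n\ge1$. Adding the positive rules $p_\alpha$ with $|\alpha|=1/4$ proves regular exchangeability.

Finally, if $j/n\to x\in(0,2/3)$, then $\Delta_n(j)\to x(1-x)/(2-x)$. For $\underline T_S$ the corresponding limit is piecewise affine in $x$. By Proposition 1.2, discarding a thin set does not remove this difference. □

**Lemma 10** *Suppose an admissible system has $\varphi(n,j)\ge j/(n+s)$ for all $1\le j\le n$, with equality for one such pair, where $s\ge0$. Then Eq. (2) holds whenever $f$ attains its minimum in an observed category. If equality holds for a pair with $j=n$, then Eq. (2) holds for all $f$ and all $n\ge1$.*

**Proof** Every $p\in\mathscr C_{\mathscr X}(m)$ has $p_z\ge m_z/(n+s)$. Suppose the event $\{f>\min f\}$ has been seen $j$ times and $\varphi(n,j)=j/(n+s)$. Then some $p$ has $p_z=m_z/(n+s)$ throughout that event, and Eq. (2) follows. So it suffices to prove equality for $\varphi$. For $s=0$ this is (A3), so let $s>0$.

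Take a compatible rule $q$ on two categories that attains the given equality. The function $L(j,l):=(j+l+s)q(j,l)-j$ is non-negative and vanishes at one point with $j\ge1$. Wherever it vanishes and $j\geq1$, we have $0<q<1$, so by (A1) it vanishes at both successors. From that point on, the rule is therefore a Pólya urn, with $\mu_{(j,l)}=\mathrm{Beta}(j,l+s)$.

By (A4), $\mu_{(1,1)}$ is a positive multiple of $\mathrm{Beta}(1,1+s)$, plus possible atoms at 0 and 1. An atom at 0 would give $q(1,l)=O(l^{-2})$, and an atom at 1 would give $1-q(j,1)=O(j^{-2})$. Both contradict $\varphi(n,1)\ge1/(n+s)$. So $L(j,l)=0$ for all $j,l\ge1$, which proves the first claim.

If the initial equality is $L(n_0,0)=0$, then $L(n,0)=0$ for $n\ge n_0$. Backward induction with (A1) extends this to all $n\ge1$. □

**Proof of Theorem 5** Suppose $R(k)<2k$ with $k\ge6$, or $R(k)=k$ with $k\ge5$. Then Theorem 3 applies. Take $S$ as in its proof, and let $\mathscr X$ have $k$ elements.

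Let $(s,d)\in S$, $a\ne b$ and $\alpha:=se_a-de_b$. Choose $u<0<v$ at which $(s,d)$ is the only maximizer. Choose a gamble $g$ with its unique minimum $u$ at $a$ and its unique maximum $v$ at $b$, and a positive mass function $x$ with $x\cdot g=0$. By Eq. (6), $p_\alpha(m)$ is the only minimizer of $g$ over $\mathscr C_{\mathscr X}(m)$, for all large non-exceptional $m$ with $m/n$ near $x$. These $m$ form a non-thin set, by Proposition 1.2. By Lemma 8, one of the generating rules equals $p_\alpha$ for all large $m$.

Distinct $\alpha$ need distinct rules. So a pair with $s,d>0$ needs $k(k-1)$ rules, and a pair with exactly one positive coordinate needs $k$. The pair $(0,0)$ can belong to $S$ only on its own. Regularity gives $\varphi(1,1)<1$, so $s^*>0$ by Theorem 3.3. As $R(k)<2k$, we conclude that $S=\{(s,0)\}$ with $s>0$. Theorem 3 and Lemma 10 now give the conclusion of statement 1.

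Next assume that $R(k)=k$. For $m\ge\mathbf 1$, the $k$ rules occupy the $k$ vertices $(m+se_z)/(n+s)$. For each rule, the martingale $V$ of (A1) then takes its values among the extreme points $se_z$, so it is constant on $m\ge\mathbf 1$. Label the rules $P_z$ accordingly.

Let $\delta_n:=1-\varphi(n,n)$, the upper probability of an unobserved category. It is positive by regularity. Consider a sample with $m_z=0$ and all other counts positive. By what we have just proved, the $k-1$ points $(m+se_a)/(n+s)$, $a\ne z$, are vertices of $\mathscr C_{\mathscr X}(m)$. They give $z$ probability zero. So the remaining rule $P$ supplies the only point of $\mathscr C_{\mathscr X}(m)$ that gives $z$ probability $\delta_n$.

Splitting the observed categories into single observations and averaging over their permutations shows that $(1-\delta_n)m/n+\delta_ne_z$ is such a point. It therefore equals $P(\cdot|m)$. For $a\ne z$, Eq. (3) gives
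$$(1-\delta_n)\frac{m_a}{n}P(z|m+e_a)=\delta_nP(a|m+e_z)>0.$$
So $P$ is also the remaining rule at $m+e_a$, and $P(z|m+e_a)=\delta_{n+1}$. Then $P(a|m+e_z)$ is proportional to $m_a$ over all $a\ne z$, which forces $P=P_z$. Hence
$$\frac{(1-\delta_n)\delta_{n+1}}{n}=\frac{\delta_n}{n+1+s}\qquad(n\ge k-1).$$
With $\gamma_n:=s/\delta_n-n-s\ge0$, this reads $\gamma_{n+1}=\gamma_n(n+1+s)/n$. So either $\gamma_{k-1}=0$, or $\delta_n=O(n^{-1-s})$.

To exclude the second case, take a positive compatible rule on $\{a,y,z\}$. The sequence of $n$ copies of $a$, followed by $y$ and $z$, would have probability at most $\delta_n\delta_{n+1}=O(n^{-2-2s})$. By exchangeability we may put $y$ and $z$ first. The probability is then at least a positive constant times $\prod_{j=1}^{n-1}j/(j+2+s)$, which is of order $n^{-2-s}$. This is a contradiction.

So $\varphi(k-1,k-1)=(k-1)/(k-1+s)$, and Lemma 10 gives the IDMM. The other implications in statement 2 follow from Section 2.2. □

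For connected representation insensitive inference systems we need two more facts.

**(A5) Updating.** For $m'\ge m\ge\mathbf 1$, multiplying by $\theta^{m'-m}$ and normalizing maps $\mathscr M_{\mathscr X}(m)$ onto $\mathscr M_{\mathscr X}(m')$. Indeed, connectedness bounds the normalizing constants away from zero, so the map is continuous and takes segments onto segments. For $m\ge\mathbf 2$, all measures in $\mathscr M_{\mathscr X}(m)$ therefore live on the open simplex. The map is then a bijection and preserves extreme points.

**(A6) Reweighting.** Let $\mu\in\mathscr M_{\mathscr X}(m)$ with $m\ge\mathbf 2$. Let $w\ge0$ be a bounded Borel function of the proportions $\theta_z/(\rho\theta)_{\rho(z)}$ within the fibres of $\rho$. Then the image of $w\mu$ under $\rho$ is a non-negative multiple of a member of $\mathscr M_{\mathscr Y}(\rho m)$.

For a monomial $w=\theta^v/(\rho\theta)^{\rho v}$, update $\mu$ to $m+v$, pool, and undo the update by $\rho v$ using (A5). The cone over $\mathscr M_{\mathscr Y}(\rho m)$ is closed and convex. So Bernstein approximation gives the claim for continuous $w$, and approximation in $L^1(\mu)$ gives it in general.

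**Proof of Theorem 6** Let $\mathscr Y$ have $r\ge3$ elements. Choose $\mathscr X$ with $k$ elements and fewer than $2^{k-r+1}-1$ rules. Let $Q\in\mathscr R_{\mathscr Y}$ be such that $\mu^Q_{\mathbf 2}$ is extreme in $\mathscr M_{\mathscr Y}(\mathbf 2)$.

For every onto $\rho\colon\mathscr X\to\mathscr Y$ and every $m\ge\mathbf 2$, the measure $\mu^Q_{\rho m}$ is extreme, by (A5). It is therefore the image of $\mu^P_m$ for some $P\in\mathscr R_{\mathscr X}$. Taking means, Lemmas 8 and 9 apply to $Q$. Theorem 3.3 excludes a constant rule, so $Q=p_\alpha$ for large counts.

Then $\mu^Q_m$ is Dirichlet with parameter $m+\alpha$ for large $m$, and by (A5) for all $m\ge\mathbf 2$. These measures are all the extreme points of $\mathscr M_{\mathscr Y}(m)$. The case $r=2$ follows by pooling. □

**Proof of Theorem 7** Write $\varphi(n,j)=j/(n+s_n)$. Applying (A1) with $s=s_{n+1}$ gives $s_n\le s_{n+1}$. Let $s:=\lim s_n\in[0,\infty]$. By Lemma 10, it suffices to show that $s_n=s$ for some $n$.

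*(a)* Let $P_1,\dots,P_R$ be the generating rules, and fix categories $y\ne z$. Let $\hat m(n)$ have size $n$ and all entries equal to 2, except at $y$. For each large $m$ there are $i,i'$ with
$$P_i(z|m)=\frac{m_z}{n+s_n}=\frac{m_z}{2}P_{i'}(z|\hat m(n)).$$
One pair $(i,i')$ works on a non-thin set. The outer expressions are tame, so $P_i(z|m)=m_z\lambda_n$ for all large $m$, where $\lambda_n:=P_{i'}(z|\hat m(n))/2$. Moreover $\lambda_n=1/(n+s_n)$ for infinitely many $n$.

By (A1), $\lambda_n=\lambda_{n+1}(1+\lambda_n)$ for large $n$, so $1/\lambda_n-n$ is eventually constant. The monotone sequence $s_n$ thus takes one value infinitely often, and that value is $s$.

*(b) Step 1: independence.* Take categories $\{a,a',b\}$, and put
$$\tau:=\theta_a+\theta_{a'},\qquad u:=\theta_a/\tau,\qquad\omega:=(1-\tau)/\tau.$$
For $n\ge7$ let $N:=n-6$. Among the laws of $\tau$ in $\mathscr M(4,2)$, those whose update to the counts $(4+N,2)$ has the minimal mean $(n-2)/(n+s_n)$ form a non-empty closed face. Let $\nu_n$ be an extreme point of this face. Let $\mu_n\in\mathscr M(2,2,2)$ have image $\nu_n$.

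For any Borel function $0\le w(u)\le1$, the measure $\nu_n$ is the sum of the images of $w\mu_n$ and $(1-w)\mu_n$. By (A6) and extremality, both are proportional to $\nu_n$. So $u$ and $\tau$ are independent under $\mu_n$, a property known as neutrality [14]. Let $\beta_n$ be the law of $u$.

Update $\mu_n$ to the counts $(i,j,2)$, where $i,j\ge2$ and $i+j=n-2$. The probabilities of $a$ and $a'$ are at least $i/(n+s_n)$ and $j/(n+s_n)$. By independence their sum is $(n-2)/(n+s_n)$, so both bounds are attained. Hence
$$\frac{\int u^{i-1}(1-u)^{j-2}\,d\beta_n}{\int u^{i-2}(1-u)^{j-1}\,d\beta_n}=\frac ij.$$
These ratios determine the moments of $\beta_n$ up to order $n-5$, and they are the ratios for $\mathrm{Beta}(2,2)$. So $\beta_n\to\mathrm{Beta}(2,2)$ weakly.

*Step 2: a second pooling.* Pool $a'$ with $b$ instead, and let $c:=\varphi(6,2)=2/(6+s_6)$. We have $\theta_b/\theta_{a'}=\omega/(1-u)$ and $\theta_a\le u$. So (A6) gives, for every bounded Borel $w\ge0$,
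$$\iint(u-c)\,w\Big(\frac{\omega}{1-u}\Big)\,d\nu_n\,d\beta_n\ge0.\tag{10}$$
Let $F_n(r):=\nu_n(\omega\le r)$, and take $w=I_{(0,r]}$. Then
$$\tfrac c2\,\beta_n([0,\tfrac c2])\,F_n\big(r(1-\tfrac c2)\big)\le F_n\big(r(1-c)\big).$$
By iteration, $F_n(2r)\le CF_n(r)$ for all $r>0$ and all large $n$, with $C$ independent of $n$. In particular $F_n>0$.

*Step 3: rescaling.* Let $\pi_n$ be the law of $y:=N\omega$ under $\nu_n$, divided by $F_n(1/N)$. Then $\pi_n([0,1])=1$, and $\pi_n([0,y])\le Cy^{\log_2C}$ for $y\ge1$. Along a subsequence, $\pi_n$ converges vaguely to a non-zero measure $\pi$ on $[0,\infty)$. For $t>0$, $h:=\lfloor tN\rfloor$ and $i\in\{0,1,2\}$,
$$\frac{N^i}{F_n(1/N)}\int(1-\tau)^i\tau^h\,d\nu_n=\int y^i\Big(1+\frac yN\Big)^{-h-i}d\pi_n\longrightarrow G_i(t):=\int y^ie^{-ty}\,d\pi.$$
The tails are uniformly small: for each fixed $K$ we eventually have $(1+y/N)^{-h}\le(1+ty/(2K))^{-K}$ for all $y\geq0$.

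Update $\nu_n$ to the counts $(4+h,2+i)$, of size $n'$. The probability of $b$ is then at most $(2+i+s_{n'})/(n'+s_{n'})$, with equality when $h=N$ and $i=0$. The equality shows that $N(2+s_n)/(n+s_n)$ tends to the finite limit $G_1(1)/G_0(1)$ along the subsequence. Hence $s<\infty$ and $G_1(1)=(2+s)G_0(1)$. The inequalities give
$$tG_{i+1}(t)\le(2+i+s)G_i(t),\qquad i=0,1.$$
So the function $(2+s)G_0(t)-tG_1(t)$ is non-negative, has derivative $tG_2(t)-(3+s)G_1(t)\le0$, and vanishes at 1. It therefore vanishes for all $t\ge1$. Since $G_0'=-G_1$, we get $G_0(t)=G_0(1)t^{-2-s}$ there.

*Step 4: conclusion.* The functions $t\mapsto\int e^{-ty}\,d\pi_n$ converge to $G_0$. The convergence is uniform on $[1,\infty)$, because they are monotone and their limit is continuous and tends to zero. Take $w(\xi)=e^{-N\xi}$ in Eq. (10), divide by $F_n(1/N)$, and pass to the limit:
$$\int_0^1(u-c)(1-u)^{2+s}\,u(1-u)\,du\ge0.$$
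This says that $2/(6+s)\ge2/(6+s_6)$. Hence $s_6=s$. □
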